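# Learning a Crowd's Objectives from One Counter: Identifiability in Inverse Reinforcement Learning from Aggregate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability results in inverse reinforcement learning (IRL) usually start from the policy of one expert, known at every accessible state. This paper asks what can be identified from one number per time step, such as the occupancy of one location, summed over an unlabeled population of agents with different rewards. For entropy-regularized finite horizon Markov decision processes (MDPs), we give three linear algebraic conditions. Under them, for all but finitely many discount factors, the count generically determines the number of agent types, their initial distributions and all their rewards, up to symmetries and finitely many potential shapings. With two or more types the conditions are also necessary. In grid worlds and in almost every stochastic MDP, every nonconstant counter satisfies them.

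**Keywords:** Markov decision process, inverse reinforcement learning, identifiability, aggregate data

## 1. Introduction

Inverse reinforcement learning seeks the reward behind observed behavior (Ng and Russell, 2000). A stationary policy cannot settle this question, because potential shaping changes the reward and leaves the policy intact (Ng et al., 1999). A deadline helps, since the way the policy changes as the deadline approaches carries information about the potential (Cao et al., 2021; Kim et al., 2021). Shehab et al. (2024) reduced this effect to a rank test, which decides whether the time-varying policy determines the reward up to a constant. They proposed abstractions that preserve identifiability as a next step.

That test presupposes the complete policy of a single agent. Data used for behavior modeling are often much poorer. A turnstile or an occupancy sensor covers one location, follows no individual, and adds up agents who want different things. Its readings do not directly give any action probability, and they depend nonlinearly on the rewards.

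We show that such readings can nevertheless contain essentially everything. Our contribution has two parts. First, we characterize the pairs of an MDP and a counter for which a generic population is identifiable. A horizon equal to the number of unknowns leaves finitely many explanations, and a polynomial horizon leaves only those related by symmetries and shaping. Second, we show that in a broad class of MDPs the test of Shehab et al. (2024) is the only condition to check. There, any nonconstant counter suffices, and hence so does any nontrivial state abstraction.

The main tool is a principle derived from the work of Ax (1971). A polynomial identity between optimal policies that persists as the discount factor varies must also survive certain perturbations of the value functions. We can therefore reason as if we could experiment on the agents, although we only observe them.

## 2. Preliminaries

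### 2.1. Notation

The vector of ones is $\mathbf 1$, and $x\equiv x'$ means that $x-x'$ is a multiple of $\mathbf 1$. Rewards and values are columns, and masses are rows. We write $W$ for the space of rows $\ell\in\mathbb R^{1\times n}$ with $\ell\mathbf 1=0$.

### 2.2. Markov Decision Processes

The MDP has a set $\mathcal S$ of $n\ge2$ states and $p$ state-action pairs. The row $P_{sa}$ of $P\in\mathbb R^{p\times n}$ is the law of the next state. The matrix $P$ and the discount factor $\gamma\in(0,1)$ are known. The following is assumed throughout.

**Assumption 1** *Every state has at least two actions, and distinct actions at a state have distinct transition laws.*

Let $(Ex)(s,a)=x(s)$ and $B=E-\gamma P$. The matrix $B$ is injective, and its range is the space of potential shapings, which contains $\mathbf 1$. Let $\Pi$ be the set of one-step policies with positive entries. For $\pi\in\Pi$ and $c\in\mathbb R^p$, we obtain $P_\pi\in\mathbb R^{n\times n}$ and $c_\pi\in\mathbb R^n$ by averaging over actions. Let $L$ be $P_\pi$ for the uniform policy, and let $D$ have as rows all differences $P_{sa}-P_{sa'}$.

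An agent with reward $r\in\mathbb R^p$ maximizes discounted reward plus entropy over $T$ steps. The regularization weight is one, which fixes the unit of reward. We index time by the *level* $k=T-1-t$. The optimal values and policies are given by $V_0=0$ and

$$
e^{V_{k+1}(s)}=\sum_a e^{r(s,a)+\gamma P_{sa}V_k},\qquad \log\pi_k=r+\gamma PV_k-EV_{k+1}. \tag{1}
$$

Define $R(r)=r-BV_1(r)$. Induction in (1) gives

$$
R^k(r)=r-BV_k(r),\qquad \pi_{j+k}(r)=\pi_j(R^k(r)). \tag{2}
$$

### 2.3. Populations and Equivalence Classes

**Definition 2 (Population and Count)** *A population with $K$ types is a list $\theta=(r^i,\mu^i)_{i=1}^K$ of rewards and initial masses $\mu^i\in\mathbb R^{1\times n}_{>0}$. Given a known counter $c\in\mathbb R^p$, its count is $(y_0,\dots,y_{T-1})$, where*

$$
m^i_T=\mu^i,\qquad m^i_k=m^i_{k+1}P_{\pi^i_k},\qquad y_k=\sum_{i=1}^K m^i_{k+1}c_{\pi^i_k}.
$$

For example, the indicator of a set of states measures its occupancy, and the indicator of one state-action pair is a turnstile.

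**Definition 3 (Symmetry)** *A relabeling $\sigma$ is a permutation of the states, together with a bijection from the actions at each $s$ to those at $\sigma(s)$. It acts on functions by $\sigma f=f\circ\sigma$. It is a symmetry if $\sigma P=P\sigma$ and $\sigma c=c$.*

Applying a symmetry to one type, or adding a constant to its reward, does not change the count.

**Definition 4 (Equivalence)** *Two populations $\theta,\theta'$ are shaping equivalent if, after renumbering the types, there are symmetries $\sigma_i$ with*

$$
\sigma_i\mu'^i=\mu^i,\qquad R^T(\sigma_ir'^i)\equiv R^T(r^i),\qquad i=1,\dots,K.
$$

*They are strongly equivalent if moreover $\sigma_ir'^i\equiv r^i$.*

By (2), shaping equivalence implies that $\sigma_ir'^i-r^i$ is a potential shaping.

**Definition 5 (Genericity)** *A property holds generically if, for all but finitely many $\gamma\in(0,1)$, it holds for all $\theta$ outside a closed set of measure zero.*

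Genericity concerns only $\gamma$ and the true population. The MDP and the counter are fixed, and competing populations are arbitrary.

## 3. Linear Algebraic Characterization of Identifiability from Counts

### 3.1. Identifiability up to Shaping

Let $\mathcal V_c$ be the smallest subspace of $\mathbb R^n$ that contains every $c_\pi$ and is invariant under every $P_\pi$. Consider the following conditions.

- **(C1)** The rows of $D,DL,\dots,DL^{n-2}$ span $W$.
- **(C2)** $P_\pi$ is invertible for some $\pi\in\Pi$.
- **(C3)** $\mathcal V_c=\mathbb R^n$.

Condition (C1) is strong identifiability from the complete policy, for a fully accessible MDP and a long horizon (Shehab et al., 2024, Proposition 23). Conditions (C2) and (C3) concern only the transport of mass. None of the three involves the rewards, the discount factor or $K$. Our main result is the following.

**Theorem 6** *Assume (C1)–(C3), and let $K\ge1$ and $T\ge10K^2np$. Generically, every $K$-type population with the same count as $\theta$ is shaping equivalent to $\theta$.*

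**Proof** See Appendix B.1. ■

Call $\theta$ *finitely identifiable* if only finitely many $K$-type populations share its count, with rewards taken up to constants. The next result shows that the three conditions are exact, and gives the exact horizon for this notion.

**Theorem 7** *For $K\ge2$, populations are generically finitely identifiable if and only if (C1)–(C3) hold and*

$$T\ge K(p+n-1).$$

*These conditions are also sufficient for $K=1$. When they hold, generically no population with fewer types has the same count.*

**Proof** See Appendix B.2. ■

In particular, $K$ is recovered as the smallest number of types that explains the data.

### 3.2. Strong Identifiability

The finitely many shapings that remain can often be excluded. For $C\subseteq\mathcal S$, let $P_C$ consist of the rows $P_{sa}$ with $s\in C$. Call the MDP *expanding* if $\operatorname{rank}P_C>|C|$ for every nonempty proper subset $C$.

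**Theorem 8** *In Theorem 6, shaping equivalence can be replaced by strong equivalence in each of the following cases:*

1. *the transitions are deterministic;*
2. *$P_\pi$ is invertible for every $\pi\in\Pi$;*
3. *the MDP is expanding, and $c$ depends on the action at some state.*

**Proof** See Appendix B.3. ■

### 3.3. Arbitrary Counters and Abstractions

**Corollary 9** *An expanding MDP that satisfies (C1) also satisfies (C2), and satisfies (C3) for every nonconstant counter. Almost every transition matrix is expanding and satisfies (C1).*

**Proof** See Appendix B.4. ■

Suppose that states are seen only through an abstraction with at least two classes. The indicator of one class is a nonconstant counter. In the MDPs of Corollary 9, Theorems 6 and 7 therefore apply to every such abstraction, using only the one-time marginals of the abstract state.

## 4. Grid World Examples

Consider a square grid of side at least three, with four deterministic moves. A move into a wall leaves the agent in place, and the two such moves at a corner count as one action. Thus $p=4n-4$.

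The transition graph is symmetric, connected and has loops, so any two cells are joined by a walk of even length. If $Dx=0$, then $x$ agrees at the ends of each two-step walk, so it is constant. This proves (C1).

The rank of $P_C$ is the size of the set $C^+$ of successors of $C$. Counting corner loops twice, each cell has four outgoing and four incoming arcs. If $|C^+|\le|C|$, every arc entering $C^+$ must come from $C$. Then $C$ is closed under two-step walks, so it is empty or all of $\mathcal S$. Hence the grid is expanding.

Now count the agents in one cell that lies on no mirror axis of the square. The only symmetry is the identity. By Theorem 8, this count generically determines the initial mass of every type in every cell, and the reward of every type up to a constant.

If an action-independent slip occurs with probability $\varepsilon$, the relevant minors are polynomials in $\varepsilon$. Corollary 9 therefore applies for all but finitely many $\varepsilon$.

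**Remark 10** *Discounting is essential. Take $\gamma=1$ in the deterministic grid, and let $A$ be the adjacency matrix weighted by $e^r$. Then $e^{V_k}=A^k\mathbf 1$, and the mass of one type in a cell $o$ is*

$$m_k(o)=(uA^{T-k})(o)\,(A^k\mathbf 1)(o),\qquad u(s)=\mu(s)e^{-V_T(s)}.$$

*Both factors obey the recurrence given by the characteristic polynomial of $A$. The count thus depends on only $3n$ analytic functions of each type's $5n-5$ unknowns, and finite identifiability fails at every horizon.*

## 5. Related Works

Cao et al. (2021), Kim et al. (2021) and Shehab et al. (2024) study identifiability from one expert's policy or trajectory law, and Schlaginhaufen and Kamgarpour (2026) extend such results to Borel spaces. Rolland et al. (2022) use several experts whose policies are observed separately. With a known policy, the Bellman equations are linear in the unknowns. We use the condition of Shehab et al. (2024), but here the policies are unknown as well.

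Occluded or summarized demonstrations have been treated algorithmically by Bogert and Doshi (2014) and Kangasrääsiö and Kaski (2018). Mixtures of agents are learned or identified from individual trajectories by Babes et al. (2011), Kasahara and Shimotsu (2009) and Zhu et al. (2026). Kops et al. (2026) identify types from aggregate choices, using restrictions on which alternatives each type can choose. We have no individual trajectories and no such restrictions. We know of no earlier theorem identifying unrestricted rewards from one aggregate count.

Takens (1981) reconstructs a state from a scalar signal when the dynamics and the observation are generic among smooth maps. That theorem does not cover a prescribed counter or the Bellman family. Sontag (2002) bounds the number of experiments needed to separate parameters that are distinguishable, whereas our task is to prove distinguishability.

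Two ideas in the proof come from elsewhere. Lemma 14 is the central step of Ax (1971), in the language of derivations used by Kirby (2010). Its use for generic powers, here $e^{V}\mapsto e^{\gamma V}$, follows the spirit of Bays et al. (2010). Matching hidden units by their complex singularities is a method from neural network identifiability (Albertini and Sontag, 1993; Fefferman, 1994).

## 6. Conclusion

Three linear algebraic conditions decide whether one aggregate count identifies the objectives of a heterogeneous population. The results concern exact counts. They give neither an efficient algorithm nor a stability bound, and we expect the inversion to be badly conditioned in large MDPs. They also require generic initial masses, and they do not locate the finitely many exceptional discount factors. Removing these restrictions, and closing the gap between the horizons of Theorems 6 and 7, remain open.

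## Appendix A. Auxiliary Results

### A.1. Tilts, Coordinates and Genericity

The *tilt* of $\pi\in\Pi$ by $x\in\mathbb R^n$ is the policy $\pi^x(a|s)\propto\pi(a|s)e^{P_{sa}x}$. Every $\pi_k$ is a tilt of $\pi_0$. The map

$$\Psi_\pi(x)(s)=\log\sum_a\pi(a|s)e^{P_{sa}x}$$

has Jacobian $P_{\pi^x}$. By strict convexity,

$$
\big((P_{\pi^x}-P_\pi)x\big)(s)>0\quad\text{whenever } P_{sa}x \text{ depends on } a. \tag{3}
$$

At $r=\log\pi$ we have $V_k=0$ and $\pi_k=\pi$ for all $k$. The analytic map $r\mapsto\pi_k$ therefore has a smooth right inverse. It is a submersion almost everywhere, and preimages of null sets are null.

The Jacobian determinant of $R$ is $\det(\gamma P_{\pi_0})$. Under (C2), for almost every $r$ all $P_{\pi_k}$ are invertible and all $R^k$ are local diffeomorphisms. We can then use the $d=K(p+n)$ *terminal coordinates* $(r^i,m_0^i)$, in which

$$
y_k=\sum_i m^i_0P_{\pi^i_0}^{-1}\cdots P_{\pi^i_k}^{-1}c_{\pi^i_k}. \tag{4}
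$$

Thus $y_{k+1}=y_k\circ\Theta$, where $\Theta$ sends each $(r,m)$ to $(R(r),mP_{\pi_0}^{-1})$ and is almost everywhere a local diffeomorphism. If the gradient of $y_k$ generically depends linearly on the earlier gradients, composition with $\Theta$ gives the same for $y_{k+1}$. Consequently,

$$
\text{the generic rank of the count in }\theta\text{ is }\min(T,\rho),\quad\text{for some }\rho\le d-K. \tag{5}
$$

The bound on $\rho$ holds because constants in the rewards have no effect.

"Definable" refers to the real field with exponentiation, which is o-minimal (Wilkie, 1996). The count and all properties in our theorems are definable. We use the following standard facts (van den Dries, 1998). Definable choice functions exist and are $C^1$ off a set of lower dimension. Dimension is additive along fibers, and discrete definable sets are finite. In particular, a definable property is generic exactly when its failure set has empty interior in $(\gamma,\theta)$-space.

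**Lemma 11** *Let $Y(\gamma,\theta)$ be analytic and definable on a connected open subset of $\mathbb R^{1+d}$, with maximal rank $\rho$ in $\theta$. Call $\theta'$ a rival of $(\gamma,\theta)$ if $Y(\gamma,\theta')=Y(\gamma,\theta)$.*

1. *Generically, the rank at every rival is $\rho$.*
2. *Let $\mathcal B$ be an open definable set of triples. Suppose every $(\gamma,\theta)$ in a nonempty open set has a rival with $(\gamma,\theta,\theta')\in\mathcal B$. Then $\mathcal B$ contains an analytic manifold of rival triples, of dimension $1+2d-\rho$, whose projections to $(\gamma,\theta)$ and $(\gamma,\theta')$ are submersions.*

**Proof** If the first claim fails, choose rivals of lower rank as a $C^1$ function on an open set. The chain rule then makes the rank less than $\rho$ on that set, contradicting analyticity.

For the second claim, choose rivals in $\mathcal B$ in the same way, near a point where both ranks are $\rho$. By the constant rank theorem, $(\gamma,Y)$ maps a neighborhood of $(\gamma,\theta')$ submersively onto a manifold of dimension $\rho+1$. By continuity of the choice, it maps a neighborhood of $(\gamma,\theta)$ into that manifold, also submersively. Take the fiber product of the two submersions and intersect it with $\mathcal B$. ■

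### A.2. Two Independence Lemmas

**Lemma 12** *Fix $\gamma$. If $\ell_1,\dots,\ell_j$ are rows with $\ell_j\ne0$, then $\sum_k\ell_kV_k$ is not an affine function of $r$.*

**Proof** For $j=1$, the gradient has entries $\ell_1(s)\pi_0(a|s)$ and is not constant. Let $j\ge2$. At $r=\log\pi$, the derivative of $V_k$ in direction $Ex$ is $\sum_{l<k}(\gamma P_\pi)^lx$. If the function were affine, $\sum_k\ell_k\sum_{l<k}(\gamma P_\pi)^l$ would be constant on the affine hull of $\Pi$.

For each $s$, choose a nonzero difference $w_s=P_{sa}-P_{sa'}$. The terms of highest degree give $\ell_jQ^{j-1}=0$ for every matrix $Q$ whose row $s$ is a multiple of $w_s$. We construct a $Q$ that violates this.

Draw an arc $s\to s'$ when $w_s(s')\ne0$. Every state has an outgoing arc. Let $C$ be a shortest cycle reachable from the support of $\ell_j$, and let $s_0,\dots,s_q$ be a shortest path from that support to $C$. Give $Q$ the rows $w_s$ on $C$, the rows $\varepsilon w_s$ at $s_0,\dots,s_{q-1}$, and zero rows elsewhere. Since $C$ has no chord, the block $Q_{CC}$ is invertible.

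For $l\ge q$, consider the coefficient of $\varepsilon^q$ in $(\ell_jQ^l)|_C$. It equals $\ell_j|_CQ_{CC}^l$ if $q=0$. Otherwise it is a nonzero multiple of $w_{s_{q-1}}|_CQ_{CC}^{l-q}$. In both cases it is nonzero. Taking $l\ge j-1$ gives the contradiction. ■

**Lemma 13**

1. *For almost every $\pi$, the tilts of $\pi$ have the same affine hull as $\Pi$.*
2. *Let $A_\pi\in\mathbb R^{N\times N}$ and $b_\pi\in\mathbb R^N$ be affine in $\pi$. Let $\Sigma$ have the same affine hull as $\Pi$, with $A_\pi$ invertible on $\Sigma$. Then the span of the vectors*
$$A_{\pi_1}^{-1}\cdots A_{\pi_l}^{-1}b_{\pi_l},\qquad 1\le l\le N,\quad \pi_1,\dots,\pi_l\in\Sigma,$$
*contains $b_\pi$ and is invariant under $A_\pi$ for every $\pi\in\Pi$.*

**Proof** Choose $x$ so that the numbers $P_{sa}x$ are distinct at each state. Choose $g$ so that, as $t$ increases, the maximizer of $g(s,a)+tP_{sa}x$ passes through every action, with no two states switching simultaneously. The resulting deterministic policies affinely span the policy space. For $\pi\propto e^{Mg}$, suitable tilts by $Mtx$ converge to these policies as $M\to\infty$. Hence a determinant expressing the first claim is nonzero at some $\pi$, and by analyticity at almost every $\pi$.

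For the second claim, the spans for increasing lengths stabilize by length $N$. The final span contains $A_\pi^{-1}b_\pi$ and is invariant under $A_\pi^{-1}$ for $\pi\in\Sigma$. It is therefore invariant under $A_\pi$ and contains $b_\pi$. These last two properties are affine in $\pi$. ■

### A.3. The Tilting Principle

Let $U$ be a connected open set with coordinates $z$, one of which is $\gamma$. Let $\mathcal O$ be its ring of real analytic functions, and let $\mathcal F$ be the fraction field of $\mathcal O$.

**Lemma 14 (after Ax)** *For every $\mathbb R$-linear $\chi:\mathcal F\to\mathcal F$ with $\chi(1)=0$, there is an $\mathbb R$-derivation $\partial$ of $\mathcal F$ such that*

$$\partial z=0,\qquad \partial e^x=e^x\big(\partial x+\chi(x)\big)\quad\text{for all }x\in\mathcal O.$$

**Proof** In the Kähler differentials of $\mathcal F$ over $\mathbb R$, put $\omega_x=e^{-x}\mathrm de^x-\mathrm dx$. This is $\mathbb Q$-linear in $x$ and vanishes on constants. Derivations are the linear functionals on differentials. It thus suffices to prove that the $\mathrm dz_j$ and $\omega_{x_i}$ are independent whenever the $x_i$ are $\mathbb Q$-independent modulo constants.

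The partial derivatives $\partial_j$ annihilate every $\omega_x$, so no $\mathrm dz_j$ occurs in a relation. Take a shortest relation $\sum f_i\omega_{x_i}=0$ with $f_1=1$. Every derivation $\delta$ satisfies $\partial_j(\omega_x(\delta))=\omega_x([\partial_j,\delta])$. Hence $\sum(\partial_jf_i)\omega_{x_i}=0$, and minimality makes every $f_i$ constant.

Write the $f_i$ as integer combinations of $\mathbb Q$-independent reals $b_l$. The relation becomes $\sum b_l\,\mathrm du_l/u_l=\mathrm dv$, where each $u_l$ is the exponential of an integer combination of the $x_i$. Such an equation forces every $u_l$ to be algebraic over $\mathbb R$ (Rosenlicht, 1976, Proposition 4), hence constant. This contradicts the choice of the $x_i$. ■

Consider finitely many agents whose rewards and terminal masses are analytic on $U$. A *layer* $\alpha$ is an agent together with a level in $\{0,\dots,T\}$, and $\alpha+1$ is that agent's next level. A *direction* is a family $h=(h_\alpha)$ of vectors in $\mathbb R^n$. Tilting by $h$ replaces each $\pi_\alpha$ by $\pi_\alpha^{h_\alpha}$ and keeps the terminal masses fixed. Define the operator $J=J(z)$ by

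$$(Jh)_{\alpha+1}=P_{\pi_\alpha}h_\alpha,\qquad (Jh)_\alpha=0\text{ at level }0.$$

An $\mathbb R(\gamma)$-subspace $X\subseteq\mathcal F$ is a *base* if it has two properties. It contains $1$ and all reward entries. Whenever $\chi|_X=0$, every derivation as in Lemma 14 vanishes on $X$ and on the terminal masses. Given a base, put

$$\Lambda=\Big\{(\lambda_\alpha):\lambda_\alpha\in W,\ \sum_\alpha\lambda_\alpha V_\alpha\in X\Big\},\qquad H=\Lambda^\perp .$$

These are real vector spaces that do not depend on $z$. The space $H$ contains every direction with all $h_\alpha\equiv0$.

**Proposition 15** *For every base, the following hold on $U$.*

1. *$JH\subseteq H$.*
2. *A polynomial identity in the policies and terminal masses that holds on $U$ remains true after tilting by any $h\in H$.*
3. *$\sum_\alpha\lambda_{\alpha+1}\Psi_{\pi_\alpha}(h_\alpha)=0$ for all $\lambda\in\Lambda$ and $h\in H$.*

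**Proof** Define $\Lambda_0$ and $H_0$ in the same way, without requiring $\lambda_\alpha\in W$. Then $H$ is $H_0$ plus the directions that are constant in each layer. Such directions do not affect tilts and are preserved by $J$. It suffices to prove the first two claims for $H_0$.

Write $V=(V_\alpha)$ and let $\eta\in H_0\otimes\mathcal F$. The assignment $\iota(V)=\eta$ defines an $\mathbb R$-linear map on the span of the entries of $V$ in $\mathcal F/X$. Extend it linearly to $\mathcal F/X$.

The $\mathbb R[\gamma]$-module generated by these entries is finitely generated and torsion-free, so it has a basis $(b_i)$. Define

$$\chi(b_i)=0,\qquad \chi(\gamma^{j+1}b_i)=\gamma\chi(\gamma^jb_i)+\iota(\gamma^jb_i).$$

Extend $\chi$ linearly to $\mathcal F/X$ and pull it back to $\mathcal F$. Take $\partial$ from Lemma 14 and put $\xi=\partial+\chi$. Then $\xi|_X=0$ and $\xi(\gamma V)=\gamma\xi(V)+\eta$.

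Let $\zeta=\xi(\gamma V)$. Applying $\partial$ to the first equation of (1) gives $\xi(V)=J\zeta$. Since $J$ is nilpotent,

$$\zeta=(I-\gamma J)^{-1}\eta .$$

For $\lambda\in\Lambda_0$ we have $\lambda\zeta=\xi(\gamma\lambda V)=0$. Thus, at every point of $U$, the invertible matrix $(I-\gamma J)^{-1}$ preserves $H_0$. So does its inverse, which proves the first claim.

Given $h\in H_0$, we may now choose $\eta=(I-\gamma J)h$, so that $\zeta=h$. Then

$$\partial\pi_\alpha(a|s)=\pi_\alpha(a|s)\big(P_{sa}h_\alpha-(P_{\pi_\alpha}h_\alpha)(s)\big).$$

The right side is the polynomial vector field whose flow is tilting by $th$. If a polynomial vanishes on $U$, repeated application of $\partial$ shows that all its derivatives along this flow vanish at $t=0$. Analyticity in $t$ proves the second claim.

Finally, tilt the identity $\lambda Jh=0$ by $th$ and integrate over $t\in[0,1]$. This gives the third claim. ■

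Rational identities are treated by clearing denominators. They are asserted wherever both sides are defined.

**Corollary 16** *Suppose a polynomial identity in the policies and terminal masses of one population holds on an open set of $(\gamma,\theta)$. Then it remains true under arbitrary tilts at levels $k\ge1$.*

**Proof** Let $z$ consist of $\gamma$ and the terminal coordinates. The span of $1$ and the reward entries is a base. By Lemma 12, its relations involve only level zero. ■

### A.4. Response of the Count to Tilts

Assume (C1)–(C3), and regard (4) as a function of $\gamma$ and the terminal coordinates.

**Lemma 17** *If $Dx\ne0$, tilting one type at level $l$ by $x$ changes at least one of the functions $y_l,\dots,y_{l+n}$. The first count that some tilt at level $l$ changes is $y_{l+e}$, where $e\le n$ is independent of $l$ and of the type.*

**Proof** Suppose none changes. Since $m_0$ is arbitrary,

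$$\big(P_{\pi_l^x}^{-1}-P_{\pi_l}^{-1}\big)P_{\pi_{l+1}}^{-1}\cdots P_{\pi_k}^{-1}c_{\pi_k}=0,\qquad l<k\le l+n.$$

By Corollary 16, the policies above level $l$ can be replaced by arbitrary tilts of $\pi_0$. Fix a generic reward. The tilts with invertible transition matrix are dense among all tilts, so Lemma 13 and (C3) give $P_{\pi_l^x}=P_{\pi_l}$. This contradicts (3). Independence of $l$ follows by composing with $\Theta$. ■

**Lemma 18** *Let $G$ be a space of directions for one population, with $h_\alpha\equiv0$ at level zero, and let $k<T$. Suppose that on an open set of parameters, $JG\subseteq G$ and tilting by elements of $G$ preserves $y_0,\dots,y_k$. Then every $h\in G$ satisfies $h_\alpha\equiv0$ at all levels at most $k-3n$.*

**Proof** By analyticity, the hypotheses extend to all parameters. In particular, we may use $J$ with every block equal to $L$.

Suppose $h$ is nonconstant in a layer of level $j\le k-3n$. By (C1), after applying $J$ at most $n-2$ times we have a layer $\alpha$ where $x=h_\alpha$ satisfies $Dx\ne0$.

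Apply Corollary 16 to the identity $Jh\in G$, tilting only $\alpha$, by $x$, and subtract. For every $\pi\in\Pi$, the space $G$ then contains the direction supported on $\alpha+1$ with value $(P_{\pi^x}-P_\pi)x$. Entry $s$ of this vector depends only on $\pi(\cdot|s)$. Some entry is positive by (3), and tends to zero as $\pi(\cdot|s)$ becomes deterministic. So the vector is nonconstant for a suitable $\pi$.

Apply $J$ at most $n-2$ more times. We obtain an element of $G$ supported on a single layer of level at most $j+2n-3$, with value outside $\ker D$. This contradicts Lemma 17. ■

## Appendix B. Proofs

### B.1. Proof of Theorem 6

**Step 1: A family of counterexamples.** Suppose the theorem fails. Shaping equivalence is a closed condition. Lemma 11 gives an analytic manifold $U$ of triples $(\gamma,\theta,\theta')$ with equal counts, none shaping equivalent, such that both projections are submersions. We call the two populations the two *sides*.

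Shrink $U$ so that all $P_{\pi_\alpha}$ are invertible, and use terminal coordinates. By (5), we may also assume that $\rho$ fixed columns of the Jacobian of $(y_0,\dots,y_{d-1})$ at $\theta'$ are independent. Then $\gamma$, $\theta$ and the other $d-\rho$ entries of $\theta'$ are local coordinates $z$. We take $U$ to be a connected chart.

Let $X$ be the $\mathbb R(\gamma)$-span of $1$, all reward entries, and all value entries at levels at most $d$, on both sides. If $\chi|_X=0$, then $\partial$ obeys the ordinary chain rule throughout the computation of $y_0,\dots,y_{d-1}$. It kills these counts on the first side, hence also on the second. Independence of the chosen columns gives $\partial\theta'=0$, and then $\partial|_X=0$. So $X$ is a base, and

$$\dim X<k_0:=2+2Kp+2Knd.$$

Since $p\ge2n\ge4$, the hypothesis on $T$ gives $T\ge k_0+21n+3$.

**Step 2: Available directions.** We claim the following.

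- **(H1)** Every direction on one side that is supported on levels at least $k_0$ extends to an element of $H$.
- **(H2)** If $h\in H$ is constant in each layer of one side up to level $k<T$, then it is constant in each layer of the other side up to level $k-3n$.

For (H1), let $\lambda\in\Lambda$ be supported on one side, with highest level $j\ge1$. Fix $z$. The relations $\lambda,\lambda J(z),\dots,\lambda J(z)^{j-1}$ have highest levels $j,\dots,1$. By Lemma 12, the corresponding elements of $X$ are independent over $\mathbb R(\gamma)$. Hence $j<k_0$, and (H1) follows by duality.

For (H2), project all such directions to the other side. By Proposition 15 and the equality of the counts, the image satisfies the hypotheses of Lemma 18.

**Step 3: Complex zeros.** A *unit* is a pair $(\alpha,s)$ of level less than $T$. It is *free* if its level is at least $k_0$. For $(z,h)\in U\times H$, its zeros are those of

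$$Z_{\alpha,s}(t)=\sum_a\pi_\alpha(a|s)\exp(tP_{sa}h_\alpha),\qquad t\in\mathbb C.$$

For almost every $(z,h)$, each free unit has the following properties.

- **(Z1)** Its exponents are distinct, it has a zero, and all its zeros are simple.
- **(Z2)** It shares no zero with another unit on its side, or with a unit on the other side whose level is lower by more than $3n$.

The exponents $\eta_a=P_{sa}h_\alpha$ are distinct for almost every $h$, by (H1) and Assumption 1. Without zeros, Hadamard's factorization theorem would make $Z_{\alpha,s}$ a single exponential, which it is not.

A multiple zero of $\sum_a q_ae^{\eta_at}$ makes $-q_1$ one of the countably many critical values of $\sum_{a\ne1}q_ae^{(\eta_a-\eta_1)t}$. It therefore occurs only for a null set of policies. Vanishing at one of the countably many zeros of another state in the same layer is a nontrivial linear condition on $\pi_\alpha(\cdot|s)$. This also gives a null set. Both sets have null preimage in $U$.

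For the remaining units in (Z2), (H1) and (H2) let us vary $h_\alpha$ arbitrarily while keeping their zeros fixed. For each fixed $t$, the value $Z_{\alpha,s}(t)$ is a nonzero analytic function of $h_\alpha$. Fubini's theorem finishes the claim.

**Step 4: Matching layers.** Fix such a point $(z,h)$, and let $\alpha$ have level in $[k_0+3n,\,T-3n-2]$. By (H2), the other side of an element of $H$ determines $h_{\alpha+1}$ up to a constant. Thus for $\ell\in W$ there are rows $\lambda_\beta(\ell)$, linear in $\ell$, such that

$$
\ell h_{\alpha+1}=\sum_\beta\lambda_\beta(\ell)h_\beta\quad\text{on }H, \tag{6}
$$

where $\beta$ runs over the other side. These rows lie in $W$, because $H$ contains the layer constants. Applying Proposition 15 to $th$ and differentiating gives the meromorphic identity

$$
\sum_s\ell(s)\frac{\dot Z_{\alpha,s}}{Z_{\alpha,s}}=\sum_{\beta,s'}\lambda_{\beta+1}(\ell)(s')\frac{\dot Z_{\beta,s'}}{Z_{\beta,s'}}. \tag{7}
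$$

The functionals $\ell\mapsto\ell(s)$ on $W$ are nonzero and distinct. A zero of $(\alpha,s)$ gives the residue $\ell(s)$ in (7), so it is a zero of a unit $u$ on the other side. By (Z2), this unit is free, unique, and within $3n$ levels of $\alpha$. Its coefficient in (7) is therefore $\ell(s)$. Comparing residues again, every zero of $u$ is a zero of $(\alpha,s)$.

Now let the level of $\alpha$ lie in

$$[k_-,k_+]=[k_0+6n,\ T-6n-2].$$

The same argument then applies to $u$, so the two units have the same zeros. Every free unit not obtained in this way has coefficient zero in (7). Since each $\lambda_{\beta+1}(\ell)$ sums to zero for all $\ell\in W$, the $n$ matched units lie in one layer $\beta$, the *partner* of $\alpha$.

By Hadamard's theorem, matched functions differ by a factor $e^{b_st}$. Linear independence of exponentials now gives a relabeling $\sigma_\alpha$ with

$$
\sigma_\alpha\pi_\beta=\pi_\alpha,\qquad \sigma_\alpha Ph_\beta-Ph_\alpha\in\operatorname{ran}E. \tag{8}
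$$

There are finitely many choices of partners and relabelings, so one choice occurs on a set of positive measure. For that choice, (8) holds on all of $U\times H$.

Restrict to those $h\in H$ that are constant in each layer of the other side up to level $k_0$. For them, (6) says that $h_{\alpha+1}\equiv\sigma_\alpha h_{\beta+1}$. Writing the difference in (8) as $Eb$, the third part of Proposition 15 gives $\ell b=0$ for all $\ell\in W$. Hence $\sigma_\alpha Ph_\beta\equiv Ph_\alpha$.

If $\alpha+1$ also has level in $[k_-,k_+]$ and has partner $\beta'$, it follows that

$$\sigma_{\alpha+1}Ph_{\beta'}\equiv P\sigma_\alpha h_{\beta+1}.$$

By (H1), the layers above level $k_0$ on this side can be chosen independently. So $\beta'=\beta+1$.

Each type on the first side thus has a partner type on the second. Denoting the partner's quantities by primes, there are a shift $\tau$ with $|\tau|\le3n$ and relabelings $\sigma_k$ such that

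$$
\sigma_k\pi'_{k+\tau}=\pi_k\quad(k_-\le k\le k_+),\qquad \sigma_kPx\equiv P\sigma_{k-1}x\quad(k_-<k\le k_+,\ x\in\mathbb R^n). \tag{9}
$$

Note that $k_+\ge k_-+9n+1$. We now fix one such pair of types.

**Step 5: The relabeling is constant in time.** Put $\phi_k=\sigma_{k-1}V'_{k+\tau}-V_k$ and $\Delta_k=\phi_{k+1}-\phi_k$. From (1) and (9),

$$
\sigma_kr'-r\equiv E\phi_{k+1}-\gamma P\phi_k. \tag{10}
$$

Subtracting consecutive equations gives

$$
(\sigma_{k+1}-\sigma_k)r'\equiv E\Delta_{k+1}-\gamma P\Delta_k,\qquad k_-<k<k_+. \tag{11}
$$

For each $\gamma$ in an interval, $r'$ ranges over an open set. The linear system (11) is therefore solvable in $\Delta$ with any vector $g\in\mathbb R^p$ in place of $r'$.

Take $g$ with zero sum at every state, and put $u_k=(\sigma_{k+1}-\sigma_k)g$. Averaging (11) over actions gives $\Delta_{k+1}\equiv\gamma L\Delta_k$, and then $u_k=\gamma(EL-P)\Delta_k$. If $t^n+\sum_{j<n}a_jt^j$ is the characteristic polynomial of $L$, the Cayley–Hamilton theorem yields

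$$u_{k+n}+\sum_{j<n}a_j\gamma^{n-j}u_{k+j}=0.$$

The $u_k$ do not depend on $\gamma$, so $u_{k+n}=0$. Vectors with zero sum at every state distinguish relabelings. Hence $\sigma_k$ equals one relabeling $\sigma$ for $k_-+n+1\le k\le k_+$.

Return to the actual $\Delta_k$, and set $k_1=k_-+n+2$. For $k_1\le k<k_+$, equation (11) gives $D\Delta_k=0$ and $\Delta_{k+1}\equiv\gamma L\Delta_k$. By (C1), $\Delta_{k_1}\equiv0$. Equation (10) becomes

$$
\sigma r'-r\equiv B(\sigma V'_{k_1+\tau}-V_{k_1}). \tag{12}
$$

**Step 6: There is no time shift.** Set $j=k_-+4n$. Tilt our type on the first side arbitrarily at levels $j,\dots,j+2n+1$, and extend this direction to $H$ by (H1).

By (H2), no policy of the second side below level $k_-$ changes. By (8), each of its policies at a level in $[k_-,k_+]$ changes exactly as its partner does. Proposition 15 therefore gives the following fact.

> $(\ast)$ If each $\pi_l$ with $j\le l\le j+2n+1$ is replaced by a tilt $\tilde\pi_l$, and $\pi'_{l+\tau}$ by $\sigma^{-1}\tilde\pi_l$, then the contributions of the two types to $y_k$ change by the same amount, for every $k\le k_+$.

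By (9), tilting by $x$ corresponds to tilting the partner by $\sigma^{-1}x$. Tilt level $j$ alone. By Lemma 17, the first count that can change has index $j+e$ on one side and $j+\tau+e$ on the other. Both indices are at most $k_+$, so $\tau=0$.

**Step 7: Masses and the counter.** Relabel the partner type by $\sigma$. By (9), it uses the policies $\pi_k$ for $k_1\le k\le k_+$, in the MDP

$$\tilde P=\sigma P\sigma^{-1}=P+\mathbf 1v$$

for some row $v$. Its counter is $\tilde c=\sigma c$, and its masses are $\tilde m_k=\sigma m'_k$.

Let $\mathcal V\subseteq\mathbb R^{2n}$ be the smallest subspace that contains all $(c_\pi,-\tilde c_\pi)$ and is invariant under all $\operatorname{diag}(P_\pi,\tilde P_\pi)$. Let $\mathcal N$ consist of the pairs in $W\times W$ that annihilate $\mathcal V$. This space is invariant under the same matrices. By (C3), none of its nonzero elements has a zero component.

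Fix $z$ such that the first part of Lemma 13 holds for $\pi_0$. Let $\Sigma$ be the dense set of its tilts at which both $P_\pi$ and $\tilde P_\pi$ are invertible. For $l\in\{j,j+1\}$ and $\pi\in\Sigma$, apply $(\ast)$ with and without replacing $\pi_l$ by $\pi$, using the same arbitrary tilts at the next $2n$ levels. Subtracting and using Lemma 13 gives

$$
\big(m_lP_\pi^{-1}-m_{l+1},\ \ \tilde m_l\tilde P_\pi^{-1}-\tilde m_{l+1}\big)\in\mathcal N. \tag{13}
$$

The mass $m_0$ is among the coordinates $z$ and can be varied. So the first projection of $\mathcal N$ contains every row of $P_\pi^{-1}-P_{\pi_l}^{-1}$. By invariance, it contains every row of

$$P_\pi\big(P_\pi^{-1}-P_{\pi_l}^{-1}\big)P_{\pi_l}=P_{\pi_l}-P_\pi .$$

It therefore contains the rows of $D$, and by (C1) it equals $W$. Thus $\mathcal N$ is the graph of an invertible linear map $S$ of $W$.

The matrices $P_\pi$ and $\tilde P_\pi$ act identically on $W$, so $S$ commutes with each $P_\pi$. Varying $\pi$ at a single state $s$ gives

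$$\ell(s)\,wS=(\ell S)(s)\,w,\qquad \ell\in W,\quad w=P_{sa}-P_{sa'}.$$

Hence $(\ell S)(s)=\kappa_s\ell(s)$ for some numbers $\kappa_s$. Since $S$ preserves zero sums, they all equal one number $\kappa$.

Put $\nu_l=\kappa m_l-\tilde m_l$. Then (13) says that $\kappa m_lP_\pi^{-1}-\tilde m_l\tilde P_\pi^{-1}=\nu_{l+1}$. Multiplying by $P_\pi=\tilde P_\pi-\mathbf 1v$ gives

$$\nu_{l+1}P_\pi=\nu_l+(\tilde m_l\mathbf 1)\,v.$$

This is affine in $\pi$, so it holds on all of $\Pi$. Varying one state at a time gives $\nu_{l+1}=0$. Using both values of $l$ and the positivity of total mass, we get $v=0$ and $\kappa>0$.

Since $\mathcal N$ annihilates every $(c_\pi,-\tilde c_\pi)$, we also have $c\equiv\kappa\sigma c$. The counter is nonconstant by (C3). Comparing $\max c-\min c$ on the two sides gives $\kappa=1$, and comparing sums gives $\sigma c=c$.

So $\sigma$ is a symmetry and $\sigma m'_{j+1}=m_{j+1}$. By (2) and (12), $R^k(\sigma r')\equiv R^k(r)$ for $k=k_1$, and hence for all larger $k$. The policies agree at those levels and their transition matrices are invertible, so $\sigma\mu'=\mu$.

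Distinct types have distinct partners, because a layer of level $j$ has only one partner. Choosing $z$ suitable for all types at once, the two populations are shaping equivalent at $z$. This contradicts Step 1. ■

### B.2. Proof of Theorem 7

Assume (C1)–(C3), and first take $T\ge10K^2np$. By Lemma 11, $R^T$ generically has finite fibers. Theorem 6 then gives generic finite identifiability. By the constant rank theorem, $\rho=d-K=K(p+n-1)$.

Now let $T\ge\rho$. By (5) and Lemma 11, generically every population with the same count is a point of rank $d-K$. Modulo constants in the rewards, the fiber is discrete and definable, hence finite. For fixed $\gamma$, the counts of populations with fewer types form a set of dimension less than $\rho$, so generic counts avoid it.

Conversely, if $T<d-K$, generic fibers have dimension greater than $K$. Each failed condition also produces a continuum of explanations.

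- If (C1) fails, some nonconstant $x$ satisfies $DL^jx=0$ for all $j$. Adding $tEx$ to a reward adds $t\sum_{j<k}\gamma^jL^jx$ to $V_k$ and changes no policy.
- If (C3) fails, add to $\mu^1$ a small multiple of a nonzero row that annihilates $\mathcal V_c$.
- If (C2) fails, perturb each $\mu^i$ within the left kernel of $P_{\pi^i_{T-1}}$. These perturbations form a space of dimension at least $K\ge2$ and affect only $y_{T-1}$. A nonzero subspace of them preserves the whole count. ■

### B.3. Proof of Theorem 8

By Theorem 6, we may assume that the initial masses agree and that $R^T(r')\equiv R^T(r)$ for each type. Suppose $r'\not\equiv r$ for some type, and let $k<T$ be the largest index with $R^k(r')\not\equiv R^k(r)$. From (1),

$$R(r-Bx)=R(r)-B\Psi_{\pi_0(r)}(\gamma x),\qquad \pi_0(r-Bx)=\pi_0(r)^{\gamma x}.$$

Apply this to $R^k(r)$ and adjust $\gamma x$ by a constant. With $\pi=\pi_k$, we obtain $h\ne0$ such that

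$$
\Psi_\pi(h)=0,\qquad \pi'_k=\pi^h. \tag{14}
$$

In the first case, (14) says that $P_\pi e^h=\mathbf 1$. Generically $P_\pi$ is invertible, so $h=0$, a contradiction.

In the second case, $\Psi_\pi(h)=P_{\bar\pi}h$ with $\bar\pi=\int_0^1\pi^{th}\,dt$. Again $h=0$.

In the third case, the finitely many candidates for the rewards do not depend on the initial masses, and the count is linear in these masses. For generic masses, equality of counts therefore forces equality for all masses. The transition matrices above level $k$ agree and are invertible, so $c_{\pi^h}=c_\pi$.

We show that the solutions $(\pi,h)$, $h\ne0$, of this equation and $\Psi_\pi(h)=0$ form a set of dimension less than $\dim\Pi$. Generic policies $\pi_k$ then admit no such $h$.

Let $C$ be the set of states at which $P_{sa}h=0$ for every action. By (C2), $C\ne\mathcal S$. At each state outside $C$, the equation

$$\sum_a\pi(a|s)\big(e^{P_{sa}h}-1\big)=0$$

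is a nontrivial linear condition on $\pi(\cdot|s)$. For a given $C$, the solutions therefore have dimension at most

$$(n-\operatorname{rank}P_C)+\dim\Pi-(n-|C|).$$

This is less than $\dim\Pi$ if $C\ne\emptyset$.

If $C=\emptyset$, let $o$ be a state at which $c$ depends on the action. Either some $P_{oa}h$ vanishes, which confines $h$ to finitely many hyperplanes, or

$$\sum_a\pi(a|o)\,c(o,a)\big(e^{P_{oa}h}-1\big)=0$$

is a further independent condition on $\pi$. In both cases the dimension drops by one. ■

### B.4. Proof of Corollary 9

Rado's theorem (1942) states that one can select linearly independent vectors, one from each set of a finite family, if every $j$ of the sets together span at least $j$ dimensions. In an expanding MDP this gives a deterministic policy with invertible transition matrix. Nearby policies in $\Pi$ prove (C2).

Suppose the space $\mathcal N$ of rows annihilating $\mathcal V_c$ is nonzero, and let $C$ be the union of their supports. This space is invariant under every $P_\pi$. Varying $\pi$ at $s\in C$ shows that it contains all $P_{sa}-P_{sa'}$. Hence the rows of $P_C$ lie in $\mathcal N+\mathbb R^CL$, where $\mathbb R^C$ denotes the rows supported on $C$. Since $\mathcal N\subseteq\mathbb R^C$ and $\mathcal NL\subseteq\mathcal N$, this space has dimension at most $|C|$.

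Expansion forces $C=\mathcal S$, and (C1) then gives $W\subseteq\mathcal N$. So every $c_\pi$ is a constant vector, which makes $c$ constant. This proves (C3) for nonconstant counters.

Finally, for almost every transition matrix, $\operatorname{rank}P_C\ge\min(n,2|C|)$ for all $C$, and $\operatorname{rank}D=n-1$. ■
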